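# The exact tradeoff between statistical efficiency and sampling cost for unnormalized models

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of unnormalized models trade statistical efficiency against computation. We determine the best possible trade when the model is accessed as a black box, through evaluations and through a reversible Markov chain with spectrum in $[0,1-\gamma]$. An estimator may call the chain $\rho$ times per observation, in $k$ sequential rounds, with arbitrary adaptivity. For every $(k,\rho,\gamma)$, the best worst-case efficiency relative to maximum likelihood is exactly the value of a design problem on rooted forests. It equals $\gamma\rho/(2-\gamma+\gamma\rho)$ when $\rho\le 2k$, and $\tanh^2(2k\operatorname{artanh}\sqrt\gamma)$ when $\rho$ is unrestricted. In general it has the order
$$\min\{1,\ \gamma\rho,\ \gamma k\log(e+\rho/k),\ \gamma k^2\}.$$
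A contrastive divergence estimator with signed weights approaches this value in every regular model. No estimator exceeds it, unless the sample size or the number of operations is exponential in the dimension.

## 1 Introduction

Markov random fields, Boltzmann machines and energy-based models specify a density only up to a normalizing constant, so maximum likelihood estimation (MLE) is not directly available. Its substitutes fall into two groups. Monte Carlo MLE (Geyer, 1994), contrastive divergence (CD; Hinton, 2002) and noise contrastive estimation (NCE; Gutmann and Hyvärinen, 2012) generate artificial samples. Pseudo-likelihood (Besag, 1975) and score matching (Hyvärinen, 2005) examine the model only near the observations. The second group is cheaper and is usually less accurate.

Uehara, Kanamori, Takenouchi and Matsuda (2020), extending Takenouchi and Kanamori (2017), asked whether this tradeoff can be avoided. Their self density-ratio matching estimator uses $O(n)$ evaluations and no sampling, and it is efficient for a fixed model as $n\to\infty$. It relies on an accurate nonparametric density estimate, so the sample must fill the sample space. The original question therefore remains open in high dimension: how much efficiency can a given amount of computation buy?

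In this paper, we answer the question exactly for black-box access. We count both the total number of sampler calls and the number of sequential rounds, since only the former benefits from parallel hardware. We construct an estimator, prove a lower bound for all estimators with the same constant, and evaluate that constant. Table 1 summarizes the result. The logarithm in its last row shows that parallel chains can replace sequential steps, at an exponential price.

**Table 1.** Best worst-case efficiency with $k$ rounds, $\rho n$ calls and spectral gap $\gamma$.

| Budget | Efficiency | Method |
|---|---|---|
| $\rho\le 2k$ | $\gamma\rho/(2-\gamma+\gamma\rho)$ | averaging along chains |
| $k=1,\ \rho=\infty$ | $4\gamma/(1+\gamma)^2$ | one-step CD, averaged exactly |
| $\rho=\infty$ | $\tanh^2(2k\operatorname{artanh}\sqrt\gamma)$ | Chebyshev weights |
| all $k,\rho$ | $\asymp\min\{1,\gamma\rho,\gamma k\log(e+\rho/k),\gamma k^2\}$ | weighted forests |

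The closest earlier results analyze particular estimators. Jiang et al. (2018) proved consistency of CD. Glaser et al. (2024) showed that averaged CD, with chains of length of order $\gamma^{-1}\log n$, comes within a factor 4 of the Cramér–Rao bound. Unlike us, they need neither reversibility nor a pilot estimate. Koehler et al. (2023) and Qin and Risteski (2024) bounded the variance of score matching through Poincaré constants, and Nagai and Yano (2026) characterized when estimators from a class of scoring rules are efficient. For averages over a graph, Chierichetti and Haddadan (2018) gave lower bounds on the total number of queries. We know of no earlier bound on Fisher efficiency that holds for all estimators with a given number of rounds and calls.

Several of our tools are classical. Estimating equations built from an invariant chain appear in Baddeley (2000), and the corresponding control variates in Dellaportas and Kontoyiannis (2012). Chebyshev acceleration and its optimality come from linear algebra and optimization (Golub and Varga, 1961; Nemirovsky and Yudin, 1983), and Fox and Parker (2017) applied it to Gaussian samplers. Our tail estimate is in the spirit of Carne (1985). Hiding a graph behind random labels is a standard device (Childs et al., 2003).

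## 2 Preliminaries

Let $p(x;\theta)\ge0$ be an unnormalized model on a discrete or continuous space, and let $\eta_\theta$ be the normalized distribution. We observe $x_1,\dots,x_n$ independently from $\eta_{\theta^*}$. Write
$$s(x;\theta)=\nabla_\theta\log p(x;\theta),\qquad S=s-\mathrm E_\theta s,\qquad \mathfrak I_\theta=\mathrm E_\theta(SS^\top).$$
The model may change with $n$. The dimension of $\theta$ and the constants $k,\rho,\gamma,B$ below are fixed. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 2.1 Samplers and computational cost

**Assumption 1.** For each $\theta$, a Markov kernel $P_\theta$ is reversible with respect to $\eta_\theta$. Its spectrum on mean-zero functions lies in $[0,\beta]$, where $\beta=1-\gamma$ and $0<\gamma<1$.

The spectrum is nonnegative for random-scan Gibbs samplers, for data augmentation as in restricted Boltzmann machines, and for every lazy reversible chain.

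**Assumption 2.** For all $\theta,\vartheta$ in the parameter space, we have $\mathfrak I_\vartheta\succeq B^{-1}I$, $\mathrm E_\vartheta\|S(x;\vartheta)\|^8\le B$, $\|\mathfrak I_\theta-\mathfrak I_\vartheta\|\le B\|\theta-\vartheta\|$, and
$$\big\|\mathrm d\eta_\theta/\mathrm d\eta_\vartheta-1-(\theta-\vartheta)^\top S(\cdot\,;\vartheta)\big\|_{L^2(\eta_\vartheta)}\le B\|\theta-\vartheta\|^2 .$$

An estimator learns about the model through two operations.

- An *evaluation* at any point $x$ returns the whole function $p(x;\cdot)$.
- A *call* at any pair $(x,\vartheta)$ returns a fresh draw from $P_\vartheta(x,\cdot)$.

A **$(k,\rho)$-estimator** makes at most $\rho n$ calls, in $k$ rounds. The calls in a round may depend on everything seen before that round. Evaluations, randomization and arbitrary computation are allowed at any time. The value $\rho=\infty$ removes the restriction to $\rho n$ calls. This class includes persistent chains, tempering in $\theta$, resampling schemes and learned control variates.

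### 2.2 Contrastive divergence

CD with $k$ steps compares $s$ at an observation with $s$ at the end of a chain started there. With infinitely many chains per observation, its estimating function is $(I-P_\theta^k)s$. For $k=1$ and the random-scan Gibbs sampler, this is proportional to the pseudo-likelihood score.

For scalar $\theta$, let $\nu$ be the normalized spectral measure of $S$ under $P_\theta$. The sandwich formula gives the efficiency
$$\frac{\{\int(1-\lambda^k)\,\mathrm d\nu\}^2}{\int(1-\lambda^k)^2\,\mathrm d\nu}.$$
Suppose that $\nu$ has masses proportional to $1$ and $1-\beta^k$ at the points $\beta$ and $0$. Then the efficiency is
$$4(1-\beta^k)/(2-\beta^k)^2\le4k\gamma. \tag{1}$$
Thus ordinary CD can need $k\gtrsim1/\gamma$ for constant efficiency, however many chains are run.

## 3 Estimation with weighted forests

The main idea is to use all intermediate states of the chains, with weights that may be negative.

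### 3.1 Designs

A **$(k,\rho)$-design** is a finite rooted forest with $b$ roots, depth at most $k$ and at most $\rho b$ edges, together with real vertex weights $a_u$ that sum to one. Write $|u|$ for the depth of $u$, and define
$$\phi(\lambda)=b\sum_{u,u'}a_ua_{u'}\lambda^{\operatorname{dist}(u,u')} .$$
Pairs in different trees contribute zero, and $0^0=1$. Equivalently, $\phi(\lambda)=b\operatorname{Var}(\sum_ua_uZ_u)$, where $Z_u=\xi_u$ at the roots,
$$Z_u=\lambda Z_{\mathrm{parent}(u)}+\sqrt{1-\lambda^2}\,\xi_u \tag{2}$$
elsewhere, and the $\xi_u$ are independent standard normal variables. Our central quantities are
$$V(k,\rho,\gamma)=\inf_{(k,\rho)\text{-designs}}\ \max_{0\le\lambda\le\beta}\phi(\lambda),\qquad \mathcal E(k,\rho,\gamma)=1-V(k,\rho,\gamma).$$

**Example 3.1 (Paths).** Take isolated roots, together with paths of $2k$ edges rooted at their midpoints. Let $a_u\propto1-\beta(\deg u-1)$. Summing geometric series shows that $\sum_{u'}a_{u'}\beta^{\operatorname{dist}(u,u')}$ does not depend on $u$. The weights are positive, so $\phi$ is increasing. With $\rho'$ edges per root, we obtain
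$$\max_{[0,\beta]}\phi=\phi(\beta)=\{1+\rho'\gamma/(2-\gamma)\}^{-1}. \tag{3}$$

**Example 3.2 (Stars).** Let $q(\lambda)=\sum_{j\le k}q_j\lambda^j$ satisfy $q(1)=1$, and write $\|q\|_1=\sum_j|q_j|$. Attach $W$ paths of length $k$ to one root. Give the root the weight $q_0$, and each vertex of depth $j\ge1$ the weight $q_j/W$. Conditioning on the root in (2) and applying Minkowski's inequality gives
$$\phi(\lambda)\le q(\lambda)^2+W^{-1}\|q\|_1^2\,(1-\lambda^{2\deg q}). \tag{4}$$

### 3.2 The estimator

Let $\tilde\theta$ be a pilot estimate, and write $s=s(\cdot\,;\tilde\theta)$. Split the sample into $n_b=\lfloor n/b\rfloor$ batches of size $b$. In batch $j$, place the observations at the roots, and generate every other $x_{j,u}$ from its parent by $P_{\tilde\theta}$. Put
$$G_j=\frac1b\sum_{\text{roots }u}s(x_{j,u})-\sum_ua_us(x_{j,u}),\qquad 
\hat D=\frac1{n_b}\sum_jG_j\sum_{\text{roots }u}\{s(x_{j,u})-\bar s\}^\top,$$
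where $\bar s$ is the mean of $s$ over the observations. With $\bar G$ the mean of the $G_j$, the **weighted-forest estimator** is
$$\hat\theta_{\mathrm F}=\tilde\theta+\hat D^{-1}\bar G.$$
It is a $(k,\rho)$-estimator, and it uses $O(n)$ evaluations.

## 4 Theoretical investigation of the tradeoff

We show that $\mathcal E$ can be approached and cannot be exceeded, and then we compute it. The proofs are in Appendix B.

### 4.1 Efficiency of the weighted-forest estimator

A pilot can be computed from $n^{2/3}$ held-out observations by any root-$n$ consistent method. We condition on it, and we do not charge its cost to any estimator.

**Theorem 1 (Attainability).** *Suppose that Assumptions 1 and 2 hold and that $\|\tilde\theta-\theta^*\|=o(n^{-1/4})$. Fix a design with $v=\max_{[0,\beta]}\phi<1$. Along any sequence of models and true parameters, $\sqrt n\,\mathfrak I_{\theta^*}^{1/2}(\hat\theta_{\mathrm F}-\theta^*)$ is tight. Each of its limit laws is $\mathcal N(0,\Sigma)$ with*
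$$\Sigma\preceq(1-v)^{-1}I .$$

One design therefore serves all models and all directions in the parameter space.

### 4.2 Efficiency of arbitrary estimators

Let $\mathcal M_d$ be the class of models on $\{0,1\}^d$ with $\theta\in[-1,1]$, each paired with a sampler, that satisfy Assumptions 1 and 2. Here $B$ is a sufficiently large absolute constant. Define the local risk
$$\mathcal R_{n,H}(\hat\theta)=\sup_{\mathcal M_d}\ \sup_{|\theta|\le H/\sqrt n}n\,\mathfrak I_\theta\,\mathrm E_\theta(\hat\theta-\theta)^2 .$$

**Theorem 2 (Lower bound).** *Let $k\ge0$ and $0<\rho\le\infty$, and let $d=d_n$ satisfy $\log n=o(d)$. For every $H>0$, every sequence of $(k,\rho)$-estimators that uses $e^{o(d)}$ calls and evaluations satisfies*
$$\liminf_{n\to\infty}\mathcal R_{n,H}(\hat\theta)\ge\frac1{\mathcal E(k,\rho,\gamma)+\pi^2/H^2}.$$
*The bound already holds for exponential families of the form $p(x;\theta)=1_A(x)e^{\theta T(x)}$.*

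**Corollary 4.1.** *For $k\ge1$, with the infimum taken over the sequences in Theorem 2,*
$$\lim_{H\to\infty}\ \inf_{\hat\theta}\ \limsup_{n\to\infty}\mathcal R_{n,H}(\hat\theta)=\frac1{\mathcal E(k,\rho,\gamma)} .$$

The local risk gives every estimator the accurate pilot $\tilde\theta=0$, so the bound is not caused by the difficulty of optimization. Its source is the unknown derivative of the log normalizing constant. For $k=0$ we have $\mathcal E=0$. Hence the efficiency of self density-ratio matching, or of any method that only evaluates the model, cannot hold uniformly over $\mathcal M_d$ with subexponential resources.

### 4.3 Shape of the tradeoff

Put $\kappa=\operatorname{artanh}\sqrt\gamma$ and $\ell=\min\{k,\log(e+\rho/k)\}$.

**Theorem 3 (Value of the tradeoff).** *Let $k\ge1$.*

*(a) We have $\mathcal E\le\gamma\rho/(2-\gamma+\gamma\rho)$, with equality if $\rho\le2k$.*

*(b) We have $\mathcal E\le\tanh^2(2k\kappa)$, with equality if $\rho=\infty$.*

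*(c) For all $k$, $\rho$ and $\gamma\le1/2$,*
$$\log\frac1{1-\mathcal E}\asymp\min\big\{\log(1+\gamma\rho),\ \gamma k\ell,\ \sqrt{\gamma k\ell}\big\}.$$
*In particular, $\mathcal E\asymp\min\{1,\gamma\rho,\gamma k\log(e+\rho/k),\gamma k^2\}$.*

The last relation also holds for $\gamma>1/2$, because (a) then gives $\mathcal E\asymp\min(1,\rho)$. The theorem has three consequences.

First, efficiency $1-\varepsilon$ requires
$$\rho\ge\frac{(2-\gamma)(1-\varepsilon)}{\gamma\varepsilon}\qquad\text{and}\qquad k\ge\frac{\operatorname{arcosh}(\varepsilon^{-1/2})}{2\kappa}.$$
Each threshold is sharp when the other resource is unrestricted, and neither grows with $n$.

Second, constant efficiency is possible with $k\asymp\gamma^{-1/2}$, although no chain then runs for a relaxation time. This is a quadratic improvement on (1).

Third, to keep constant efficiency with $k=1/(f\gamma)$ rounds, where $1\ll f\lesssim\gamma^{-1/2}$, it is necessary and sufficient that $\rho=ke^{\Theta(f)}$. A budget polynomial in $1/\gamma$ can thus save a factor of order $\log(1/\gamma)$ in rounds, and no more.

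## 5 Numerical illustration

Table 2 evaluates the closed forms above; it is not a simulation. The last row is a limit, and by Theorem 3(c) approaching it can require a very large budget.

**Table 2.** Efficiency at $\gamma=10^{-4}$.

| $k$ | 1 | 10 | 50 | 100 | 200 |
|---|---|---|---|---|---|
| Optimum, $\rho=2k$ | 0.0001 | 0.0010 | 0.0050 | 0.0099 | 0.0196 |
| CD with unlimited chains, (1) | 0.0004 | 0.0040 | 0.0198 | 0.0390 | 0.0762 |
| Optimum, $\rho=\infty$ | 0.0004 | 0.0390 | 0.580 | 0.929 | 0.999 |

## 6 Conclusion

We have determined the exact minimax efficiency of black-box estimation for every budget of rounds and calls. A fixed weighted forest suffices, and adaptivity does not improve the worst case. The guarantee applies to every regular model with a sampler satisfying Assumption 1. The lower bound treats the sampler as part of the problem instance. It does not exclude gains from the algebraic form of a particular model, or from access to the transition probabilities or internal randomness of a particular sampler.

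## References

Baddeley, A. (2000). Time-invariance estimating equations. *Bernoulli* 6.

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* 24.

Carne, T. K. (1985). A transmutation formula for Markov chains. *Bull. Sci. Math.* 109.

Chierichetti, F. and S. Haddadan (2018). On the complexity of sampling vertices uniformly from a graph. *ICALP*.

Childs, A., R. Cleve, E. Deotto, E. Farhi, S. Gutmann and D. Spielman (2003). Exponential algorithmic speedup by a quantum walk. *STOC*.

Dellaportas, P. and I. Kontoyiannis (2012). Control variates for estimation based on reversible Markov chain Monte Carlo samplers. *JRSS B* 74.

Fox, C. and A. Parker (2017). Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. *Bernoulli* 23.

Geyer, C. (1994). On the convergence of Monte Carlo maximum likelihood calculations. *JRSS B* 56.

Gill, R. and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

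Glaser, P., K. H. Huang and A. Gretton (2024). Near-optimality of contrastive divergence algorithms. *NeurIPS*.

Golub, G. and R. Varga (1961). Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer. Math.* 3.

Gutmann, M. and A. Hyvärinen (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR* 13.

Hinton, G. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation* 14.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.

Jiang, B., T.-Y. Wu, Y. Jin and W. H. Wong (2018). Convergence of contrastive divergence algorithm in exponential family. *Ann. Statist.* 46.

Koehler, F., A. Heckett and A. Risteski (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.

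Nagai, M. and K. Yano (2026). A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510.

Nemirovsky, A. and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Qin, Y. and A. Risteski (2024). Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. *COLT*.

Takenouchi, T. and T. Kanamori (2017). Statistical inference with unnormalized discrete models and localized homogeneous divergences. *JMLR* 18.

Uehara, M., T. Kanamori, T. Takenouchi and T. Matsuda (2020). A unified statistically efficient estimation framework for unnormalized models. *AISTATS*; arXiv:1901.07710.

## A Notation

| Symbol | Meaning |
|---|---|
| $\eta_\theta,\ P_\theta$ | Normalized model and its sampler |
| $k,\ \rho$ | Rounds, and calls per observation |
| $\gamma,\ \beta,\ \kappa$ | Spectral gap, $1-\gamma$, and $\operatorname{artanh}\sqrt\gamma$ |
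| $b,\ a_u,\ \phi$ | Number of roots, weights and variance function of a design |
| $V,\ \mathcal E$ | Optimal value of $\max\phi$, and $1-V$ |
| $C_j$ | Chebyshev polynomial, $C_j(\cos t)=\cos jt$ |

## B Proof of Theorems

### Proof of Theorem 1

Let $\mathrm E_0$ denote expectation for one batch whose roots are drawn from $\eta_{\tilde\theta}$, and let $\mathrm E_*$ denote the true expectation. Write $\mathfrak I=\mathfrak I_{\tilde\theta}$, $S=S(\cdot\,;\tilde\theta)$ and $U=\sum_{\text{roots}}S(x_u)$. Since the weights sum to one,
$$G=U/b-\sum_ua_uS(x_u),\qquad \mathrm E_0G=0 .$$

The spectral theorem gives a positive semidefinite matrix measure $\Gamma$ on $[0,\beta]$, with total mass $\mathfrak I$, such that $\mathrm E_0\{S\,(P_{\tilde\theta}^jS)^\top\}=\int\lambda^j\mathrm d\Gamma$. For two vertices in the same tree, condition on their last common ancestor. Reversibility then gives
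$$\mathrm E_0\{S(x_u)S(x_{u'})^\top\}=\int\lambda^{\operatorname{dist}(u,u')}\mathrm d\Gamma .$$
Different trees are independent. Hence
$$D:=\mathrm E_0(GU^\top)=\mathfrak I-\int\sum_ua_u\lambda^{|u|}\,\mathrm d\Gamma,\qquad 
\Omega:=b\,\mathrm E_0(GG^\top)=2D-\mathfrak I+\int\phi\,\mathrm d\Gamma .$$
The matrix $D$ is symmetric, and
$$0\preceq\Omega\preceq2D-(1-v)\mathfrak I\preceq(1-v)^{-1}D\mathfrak I^{-1}D .$$
The last step expands $\{D-(1-v)\mathfrak I\}\mathfrak I^{-1}\{D-(1-v)\mathfrak I\}\succeq0$. It follows that
$$D\succeq\tfrac12(1-v)\mathfrak I,\qquad D^{-1}\Omega D^{-1}\preceq(1-v)^{-1}\mathfrak I^{-1}. \tag{5}$$

Put $\Delta=\theta^*-\tilde\theta$. The likelihood ratio of a batch is a product over its $b$ independent roots. By Assumption 2, it equals $1+\Delta^\top U$ up to $O(\|\Delta\|^2)$ in $L^2$. The Cauchy–Schwarz inequality gives
$$\mathrm E_*G=D\Delta+O(\|\Delta\|^2),\quad b\operatorname{Var}_*G=\Omega+O(\|\Delta\|),\quad \mathrm E_*(GU^\top)=D+O(\|\Delta\|).$$
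It also bounds the fourth moments of $G$ and $U$ under $\mathrm E_*$. Therefore $\bar G$, $\bar s-\mathrm E_{\tilde\theta}s$ and $\hat D-D$ are all $O_p(\|\Delta\|+n^{-1/2})$, and
$$\hat\theta_{\mathrm F}-\theta^*=\hat D^{-1}\{\bar G-\mathrm E_*G+(D-\hat D)\Delta+O(\|\Delta\|^2)\}=D^{-1}(\bar G-\mathrm E_*G)+o_p(n^{-1/2}).$$
Apply Lyapunov's central limit theorem along subsequences on which $D$, $\Omega$ and $\mathfrak I$ converge. The claim follows from (5) and $\mathfrak I_{\theta^*}-\mathfrak I\to0$. ∎

### Proof of Theorem 2

We prove the bound in a Gaussian experiment and then realize that experiment on $\{0,1\}^d$. We have $V>0$: it equals $1$ for $k=0$, and Theorem 3(b), whose proof is independent, covers $k\ge1$. We may clip every estimator to $[-H/\sqrt n,H/\sqrt n]$, so that $n(\hat\theta-\theta)^2\le4H^2$.

**Step 1: a least favorable spectrum.** Take two designs with $b_1,b_2$ roots and variance functions $\phi_1,\phi_2$. Form the union of $m_i$ copies of design $i$, with weights multiplied by $b_i/b$, where $b=m_1b_1+m_2b_2$. This is a design with variance function $\sum_i(m_ib_i/b)\phi_i$. Thus the closure in $C[0,\beta]$ of the set of variance functions is convex.

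This closure is disjoint from the open convex set $\{f:\max f<V\}$. By the Hahn–Banach theorem, a nonzero signed measure separates the two sets. It is nonnegative, since the second set is closed under subtracting nonnegative functions. After normalization we obtain a probability measure $\nu$ with
$$\int\phi\,\mathrm d\nu\ge V\quad\text{for every design}.$$
Each $\phi$ is a polynomial of degree at most $2k$. By Carathéodory's theorem, we may assume that $\nu$ has finitely many atoms $\lambda_1,\dots,\lambda_r$, with masses $w_1^2,\dots,w_r^2$. Put $\Lambda=\operatorname{diag}(\lambda_i)$ and $w=(w_i)$, so that $\|w\|=1$.

Consider a forest with $n$ roots, depth at most $k$ and at most $\rho n$ edges. The matrix $\Sigma_{uu'}=\int\lambda^{\operatorname{dist}(u,u')}\mathrm d\nu$, with zeros between different trees, is positive definite by (2). The weights $a\propto\Sigma^{-1}\mathbf 1$ give $\int\phi\,\mathrm d\nu=n/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$. Hence
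$$\mathbf 1^\top\Sigma^{-1}\mathbf 1\le n/V. \tag{6}$$

**Step 2: the Gaussian experiment.** On $\mathbb R^r$, define
$$\mathcal N_t=\mathcal N(tw,I),\qquad K_t(z,\cdot)=\mathcal N\big(tw+\Lambda(z-tw),\,I-\Lambda^2\big).$$
The kernel $K_t$ is reversible with respect to $\mathcal N_t$. Its eigenfunctions are products of Hermite polynomials, with eigenvalues $\prod_i\lambda_i^{j_i}$. Its spectrum on mean-zero functions therefore lies in $[0,\beta]$.

Let $c$ be an unknown shift. The experiment starts with $n$ roots, which carry independent hidden states $z_u\sim\mathcal N_{\theta+c}$. A call at $(u,\vartheta)$ creates a child of $u$, with hidden state drawn from $K_{\vartheta+c}(z_u,\cdot)$. Only the values $y_u=w^\top z_u$ are revealed. The forest generated by a $(k,\rho)$-estimator satisfies (6).

For a fixed forest and fixed arguments $\vartheta$, the vector $y$ is Gaussian with covariance $\Sigma$ and mean
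$$\theta\,\Sigma\mathbf e+c\,\mathbf 1+g .$$
Here $\mathbf e$ is the indicator of the roots, and $g$ depends only on the forest and the arguments $\vartheta$. Given its random seed, an adaptive estimator chooses each call as a function of earlier revealed values. By the chain rule, its likelihood is this same Gaussian density, evaluated at the realized forest and arguments.

Now set $c=-V\theta$. Since $\mathbf e^\top\Sigma\mathbf e=\mathbf e^\top\mathbf 1=n$, the negative second derivative of the log-likelihood in $\theta$ is
$$(\Sigma\mathbf e-V\mathbf 1)^\top\Sigma^{-1}(\Sigma\mathbf e-V\mathbf 1)=n-2Vn+V^2\,\mathbf 1^\top\Sigma^{-1}\mathbf 1\le n\mathcal E .$$
Each revealed value is conditionally Gaussian, with mean affine in $\theta$ and variance free of $\theta$. The score is thus a sum of martingale differences whose conditional variances add up to the displayed quantity. So the Fisher information is at most $n\mathcal E$.

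The van Trees inequality (Gill and Levit, 1995) applies to a smooth prior density that vanishes at the ends of its support. It bounds the Bayes squared error from below by the reciprocal of the mean Fisher information plus the information of the prior. The density proportional to $\cos^2(\pi\sqrt n\theta/2H)$ on $|\theta|\le H/\sqrt n$ has information $n\pi^2/H^2$. Under this prior,
$$n\,\mathrm E(\hat\theta-\theta)^2\ge(\mathcal E+\pi^2/H^2)^{-1}. \tag{7}$$

**Step 3: finite models.** Let $m=e^{o(d)}$ bound $n$ plus the number of operations. Put
$$R^2=\sqrt{d\log m},\qquad \delta=e^{-R^2},\qquad \epsilon=e^{-R^2/4}.$$
Then $\log m=o(R^2)$, $R^2=o(d)$ and $m\epsilon\to0$. All statements below hold for large $n$, uniformly in $|c|,|\vartheta|\le1$.

Partition $\mathbb R^r$ by a fixed grid of cubes of side $\delta$, with one axis parallel to $w$. Keep the cubes $Q$ whose centers satisfy $\|z_Q\|\le R$. With $\varphi$ the standard normal density, assign to each kept cube
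$$N_Q=\lceil2^{d/2}\delta^r\varphi(z_Q-cw)\rceil\ge2^{d/3}$$
states. There are at most $2^{d/2+2}$ states in total. Label them by a uniformly random injection into $\{0,1\}^d$, and let $A$ be the set of labels. For a state $x$ of the cube $Q$, put $T(x)=w^\top z_Q$. The model is $p(x;\theta)=1_A(x)e^{\theta T(x)}$.

Write $\eta_\vartheta(Q)$ for the probability of the states of $Q$. We have $\varphi(z-cw)e^{\vartheta w^\top z}\propto\varphi(z-(\vartheta+c)w)$. Rounding up in $N_Q$ causes a relative error $O(2^{-d/3})$. Replacing the density on a cube by its central value causes a relative error $O(\delta R)$. The discarded cubes have mass at most $e^{-R^2/2+O(R)}$. Therefore
$$1-\epsilon\le\eta_\vartheta(Q)/\mathcal N_{\vartheta+c}(Q)\le1+\epsilon\quad\text{for every kept }Q. \tag{8}$$
In particular, $\mathfrak I_\vartheta\to1$ uniformly, and $\mathrm E_\vartheta e^{8|T|}$ is bounded by an absolute constant. Taylor expansion in the natural parameter then gives Assumption 2.

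To define the sampler, couple $x\sim\eta_\vartheta$ with $Z\sim\mathcal N_{\vartheta+c}$ as follows. If $x$ belongs to $Q$, then with probability $(1-\epsilon)\mathcal N_{\vartheta+c}(Q)/\eta_\vartheta(Q)$ draw $Z$ from $\mathcal N_{\vartheta+c}$ conditioned on $Q$. Otherwise draw $Z$ from the normalized remainder of $\mathcal N_{\vartheta+c}$. By (8), the coupling is well defined and has two properties.

(i) Given any state $x$, the point $Z$ lies in the cube of $x$ with probability at least $1-2\epsilon$.

(ii) Given $Z$ in a kept cube, the law of $x$ is within total variation $\epsilon$ of the uniform law on the states of that cube.

One step of $P_\vartheta$ draws $Z$ given $x$, then $Z'\sim K_{\vartheta+c}(Z,\cdot)$, and then $x'$ given $Z'$. Outside $A$, the chain stays where it is. As an operator,
$$P_\vartheta=\Pi^*K_{\vartheta+c}\Pi,\qquad \Pi f(z)=\mathrm E\{f(x)\mid Z=z\}.$$
The map $\Pi$ is a contraction that preserves means. Hence Assumption 1 holds exactly, and the model belongs to $\mathcal M_d$.

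**Step 4: simulation.** We run an estimator for the finite problem inside the Gaussian experiment. Give each new vertex a label chosen uniformly among the strings not yet assigned or queried. Report as its value of $T$ the value $y_u$ rounded to the grid center. Answer a call at an assigned label by creating a child. Treat all other strings as lying outside $A$. This simulation uses neither $\theta$ nor $c$.

We couple it with the real experiment so that labels agree and each real state belongs to the cube containing the corresponding $z_u$. There are four ways in which the coupling can fail.

1. Some $z_u$ lies outside the kept cubes. With probability $1-o(1)$, all of the at most $m$ standard Gaussian innovations $\xi$ have norm $O(\sqrt{\log m})$. Each call satisfies $\|z'\|\le\beta\|z\|+2+\|\xi\|$. So all hidden states have norm $O(\sqrt{\log m})=o(R)$, whatever the estimator does.

2. A root or a transition cannot be matched. For a root, this has probability $O(\epsilon)$ by (8). For a transition, use (i) and (ii), together with the fact that $K_t(z,\cdot)$ changes by $O(\delta)$ in total variation as $z$ moves within a cube. The total probability is $O(m\epsilon)$.

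3. A state drawn uniformly from a cube has appeared before. The total probability is at most $m^22^{-d/3}$.

4. The estimator queries a new string that belongs to $A$. Given the past, the labels of unseen states are uniform among the strings not yet assigned or queried. The total probability is therefore $O(m2^{-d/2})$.

Thus the two transcripts agree with probability $1-o(1)$, uniformly in $\theta$ and $c$. The scaled loss is bounded, so (7) holds up to $o(1)$ for the finite problem, averaged over $\theta$ and the labeling, with $c=-V\theta$. A supremum over models and parameters is at least this average. Since $\mathfrak I_\theta\to1$, the theorem follows. ∎

### Proof of Corollary 4.1

Theorem 2 gives the lower bound. For the upper bound, take $\tilde\theta=0$ and a design with $v$ close to $V$, noting that $V<1$ by (3). Clip $\hat\theta_{\mathrm F}$ to $[-H/\sqrt n,H/\sqrt n]$. Clipping does not increase the error, and it makes the scaled loss bounded. Theorem 1 holds along arbitrary sequences of models and parameters, so $\limsup_n\mathcal R_{n,H}\le(1-v)^{-1}$. Let $v\downarrow V$. ∎

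### Proof of Theorem 3

The upper bounds on $\mathcal E$ all follow from one inequality. We use the convention $\infty\cdot0=0$.

**Lemma B.1.** *For every $(k,\rho)$-design, every $\lambda\in[0,1)$ and every function $f$ on $\{0,\dots,k\}$,*
$$\Big\{\sum_ua_uf(|u|)\Big\}^2\le\phi(\lambda)\Big[f(0)^2+\frac{\rho}{1-\lambda^2}\max_{j<k}\{f(j+1)-\lambda f(j)\}^2\Big].$$

*Proof.* Let $\tilde a_u=\sum_{u'}a_{u'}\lambda^{|u'|-|u|}$, where $u'$ runs over $u$ and its descendants. Expanding (2) in the variables $\xi_u$ gives
$$\phi(\lambda)/b=\sum_{\text{roots}}\tilde a_u^2+(1-\lambda^2)\sum_{\text{others}}\tilde a_u^2 .$$
Telescoping along paths gives
$$\sum_ua_uf(|u|)=\sum_{\text{roots}}\tilde a_uf(0)+\sum_{\text{others}}\tilde a_u\{f(|u|)-\lambda f(|u|-1)\}.$$
There are $b$ roots and at most $\rho b$ other vertices. Apply the Cauchy–Schwarz inequality. ∎

**Part (a).** Taking $f=1$ and $\lambda=\beta$ gives $1/V\le1+\rho\gamma/(2-\gamma)$. If $\rho\le2k$, equality follows from (3) by letting $\rho'\uparrow\rho$.

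**Part (b).** Note that $2/\beta-1=\cosh2\kappa$. In (4), take $q(\lambda)=C_k(2\lambda/\beta-1)/\cosh(2k\kappa)$ and let $W\to\infty$. This gives $V(k,\infty,\gamma)\le\cosh^{-2}(2k\kappa)$.

For the converse, fix an integer $L\ge1$, and let $\lambda_i=\beta\cos^2(\pi i/2L)$ for $0\le i\le L$. Let $\alpha_i$ be the value at $1$ of the $i$th Lagrange basis polynomial for these nodes. Then $\sum_i\alpha_i=1$, $\alpha_0\ge1$, and $\alpha_i$ has sign $(-1)^i$. Since $C_L(2\lambda_i/\beta-1)=(-1)^i$, interpolation gives
$$\sum_i|\alpha_i|=\cosh(2L\kappa).$$

Define $f_i(j)=\alpha_i\lambda_i^j$ for $i\ge1$, and $f_0=1-\sum_{i\ge1}f_i$. Then $f_0(0)=\alpha_0$, and
$$f_0(j+1)-\beta f_0(j)=\gamma F_j,\qquad F_j=1+\gamma^{-1}\sum_{i\ge1}\alpha_i(\beta-\lambda_i)\lambda_i^j .$$
Put $\omega(y)=\prod_{i=1}^L(y-\lambda_i)$. For $i\ge1$, the definition of $\alpha_i$ gives
$$\gamma^{-1}\alpha_i(\beta-\lambda_i)=\frac{\omega(1)}{(\lambda_i-1)\omega'(\lambda_i)}.$$
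By partial fractions, for $y>1$,
$$\sum_{j\ge0}F_jy^{-j-1}=\frac{\omega(1)}{(y-1)\omega(y)}=\frac{\mathrm Ey^{-\tau}}{y-1}.$$
Here $\tau$ is a sum of $L$ independent geometric variables on $\{1,2,\dots\}$, with success probabilities $1-\lambda_1,\dots,1-\lambda_L$. Comparing coefficients gives $F_j=\Pr(\tau\le j)$.

Apply Lemma B.1 to each pair $(f_i,\lambda_i)$, take square roots and add. Since $\sum_if_i=1$ and $\gamma^2/(1-\beta^2)\le\gamma$, we obtain
$$V^{-1/2}\le\sum_{i\ge1}|\alpha_i|+\big\{\alpha_0^2+\rho\gamma\Pr(\tau<k)^2\big\}^{1/2}\le\cosh(2L\kappa)+\tfrac12\rho\gamma\Pr(\tau<k)^2. \tag{9}$$
For $L=k$ the probability is zero, which proves (b).

**Part (c), upper bound.** Write $\psi(z)=\min(z,\sqrt z)$. Then $\log\cosh z\asymp\psi(z^2)$, and $\sqrt\gamma\le\kappa\le2\sqrt\gamma$. Part (a) gives $\log(1/V)\le\log(1+\gamma\rho)$. It remains to show that $\log(1/V)\lesssim\psi(\gamma k\ell)$. If $\ell=k$, this is (b).

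Otherwise $\ell=\log(e+\rho/k)$, and so
$$\log(1+\gamma\rho)\le\log(1+\gamma k)+\ell. \tag{10}$$
Put $L=\lceil\sqrt{k\ell}\rceil$, $t=L/k$ and $\zeta=L^2/k$. Then $\zeta\ge\ell\ge1$, $\rho/k\le e^\zeta$ and $L^2\kappa^2\asymp\gamma k\ell$.

Suppose first that $t<\kappa$, so that $1\le\zeta<L\kappa$. By (a) and (10),
$$\log(1/V)\le\sqrt{\gamma k}+\zeta\le2L\kappa\lesssim\psi(\gamma k\ell).$$

Suppose next that $t\ge\kappa$. For $z>0$, we have $\omega(\beta\cosh^2z)\propto\sinh(2Lz)/\tanh z$, because both sides are polynomials of degree $L$ in $\cosh^2z$ with the same zeros. Also $\beta\cosh^2\kappa=1$. Markov's inequality with $y=\beta\cosh^2t\ge1$ gives
$$\Pr(\tau<k)\le y^k\,\frac{\omega(1)}{\omega(y)}=y^k\,\frac{\tanh t}{\sinh2\zeta}\,\frac{\sinh(2L\kappa)}{\sqrt\gamma}.$$
We have $y^k\le e^{kt^2}=e^\zeta$ and $\tanh t\le\sqrt{\zeta/k}$. Since $\zeta\ge1$,
$$\sqrt{\rho\gamma}\,\Pr(\tau<k)\le\frac{\sqrt\zeta\,e^{3\zeta/2}}{\sinh2\zeta}\,\sinh(2L\kappa)\le2\sinh(2L\kappa).$$
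Thus (9) yields
$$V^{-1/2}\le\cosh(2L\kappa)+2\sinh^2(2L\kappa)\le\cosh(6L\kappa),$$
which is the required bound.

**Part (c), lower bound.** The case $\rho=\infty$ follows from (b). If $\rho\le400k$, part (a) and monotonicity in $\rho$ give $\log(1/V)\ge\log(1+\gamma\rho/400)$, which suffices. Assume therefore that $400k<\rho<\infty$. Part (a) with $2k$ calls per observation gives
$$\log(1/V)\ge\log(1+\gamma k). \tag{11}$$

We use a star with $W=\lfloor\rho/k\rfloor$ paths. Its weights come from the Dirichlet polynomial
$$g_N(y)=\frac{1+2\sum_{i=1}^NC_i(2y-1)}{2N+1},\qquad g_N(\cos^2z)=\frac{\sin(2N+1)z}{(2N+1)\sin z}.$$
The coefficients of $C_i(2y-1)$ alternate in sign, so their absolute values sum to $C_i(3)\le6^i$. Hence $\|g_N\|_1\le6^N$. Moreover,
$$g_N(y)^2\le\exp[-\min\{1,N^2(1-y)\}],\qquad 0\le y\le1. \tag{12}$$
To see this, write $y=\cos^2z$ with $0\le z\le\pi/2$. If $z\le\pi/(2N+1)$, Euler's product for the sine gives $0\le g_N(y)\le\exp\{-4N(N+1)z^2/6\}$. Otherwise $(2N+1)\sin z\ge2$, so $g_N(y)^2\le1/4$.

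Let $M$ be the largest integer with $M\le k$ and $400^M\le W$. Then $M\asymp\ell$. Set
$$h=\lfloor k/M\rfloor,\quad \sigma=1-\beta^h,\quad N=\min\{M,\lceil\sigma^{-1/2}\rceil\},\quad J=\lfloor M/N\rfloor,\quad q(\lambda)=g_N(\lambda^h)^J .$$
Then $q(1)=1$, $\deg q=NJh\le k$ and $\|q\|_1^2\le36^M$.

For $\lambda\in[0,\beta]$, put $\chi=J\min\{1,N^2(1-\lambda^h)\}\le M$. We have $q(\lambda)^2\le e^{-\chi}$ by (12), and
$$1-\lambda^{2\deg q}\le\min\{1,2NJ(1-\lambda^h)\}\le2\chi,\qquad \|q\|_1^2/W\le0.09^M\le e^{-\chi}/4 .$$
So (4) gives
$$\phi(\lambda)\le e^{-\chi}(1+\chi/2)\le e^{-\chi/2}.$$

It remains to bound $\chi\ge J\min(1,N^2\sigma)$. If $N=M$, then $M^2\sigma\le4$ and $\chi\ge M^2\sigma/4$. Otherwise $\chi=J\ge M/(2N)\ge M\sqrt\sigma/4$. In both cases $\chi\ge\psi(M^2\sigma)/4$. Since $\sigma\asymp\min(1,\gamma k/M)$, we conclude that
$$\log(1/V)\gtrsim\min\{\ell,\psi(\gamma k\ell)\}.$$
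If $\ell\ge\psi(\gamma k\ell)$, this is the claim. Otherwise $\ell<\gamma k<k$, so (10) applies. Together with (11), it gives $\log(1+\gamma\rho)\lesssim\log(1/V)$, which is again the claim.

Finally, $\mathcal E=1-V\asymp\min\{1,\log(1/V)\}$, and this gives the last assertion of the theorem. ∎
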